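# Sparse Sampling Through $M$-Tap Fractional Fourier Kernels: Worst-Case Noise Amplification and Finite-Window Cramér–Rao Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlíček and Bhandari recover $K$ spikes from $2KM$ noiseless samples when the kernel is a combination of $M$ shifted sincs in the fractional Fourier transform (FrFT) domain. We determine how far this count can be lowered in the presence of noise. We allow complex amplitudes and kernel weights, place $K\ge2$ spikes anywhere in the central half of a window of $N\ge C_0(K+M)$ consecutive samples, and measure the error on the filtered signal. Up to constant factors, the worst-case noise amplification is
$$\exp\Theta\Big(\frac{K^2+KM\log(N/K)}{N}\Big).$$
The lower bound applies to every decoder. With $o(KM)$ samples the amplification is superpolynomial in $M$, and at $N=2KM$ it is $M^{\Theta(1)}e^{\Theta(K/M)}$ for large $K$ and $M$. Order $K^2+KM\log 2M$ samples are necessary and sufficient to come within a constant factor of the infinite-sample Cramér–Rao bound (CRB) for all such kernels and spikes. The delay of a single spike already requires order $M\log M$ samples.

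## I. Introduction

The recovery of a few spikes from finitely many measurements goes back to Prony. It entered sampling theory through signals with finite rate of innovation [1] and was later extended to the FrFT domain [2]. Two lines of work bear on this paper.

◆ **Exact Recovery.** Pavlíček and Bhandari [3] work directly on the time samples, in order to avoid spectral leakage. Their argument gives the following for spikes off the sampling grid.

**Theorem 1** (Sampling Criterion [3]). *If the kernel is a known combination of $M$ consecutive shifted sincs, then $N\ge 2KM$ consecutive noiseless samples determine $K$ spikes.*

They also compute a CRB in closed form for one spike, the sinc kernel and $N\to\infty$.

◆ **Stability from a Finite Window.** When $M=1$ and the spikes coalesce, the samples become Fourier coefficients of a polynomial of degree less than $K$. Hrycak and Gröchenig [4] showed that order $K^2$ coefficients give stable recovery of such a polynomial. Adcock, Hansen and Shadrin [5] proved the lower bound $e^{cK^2/N}$ on the condition number, which is the closest result to ours. For exponential sums with arbitrary real frequencies, Erdélyi [6] gave sharp endpoint bounds and Zhang [7] gave optimal extrapolation bounds. These depend only on the number of terms. Here that number is $KM$, so they lead to the scale $(KM)^2$.

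**Motivation and Contributions.** This leaves two questions.

- The model has $O(K+M)$ parameters. Is the product $KM$ in Theorem 1 only an artifact of the method?
- How many samples are needed before the limit $N\to\infty$ describes the CRB?

We answer both, for central spikes, complex weights and $N\ge C_0(K+M)$.

- Theorem 2 gives the order of the worst-case amplification exponent. Its new feature is the term $(KM/N)\log(N/K)$, which comes from the interaction of the kernel with the spikes. For $M\le K$, that term is attained by a real kernel and an equally spaced spike train.
- Theorems 3 and 4 give the corresponding finite-window CRB penalties.

## II. Mathematical Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant.

**Signal Model and Measurements.** For $\theta\notin\pi\mathbb Z$, let $\xi_\theta(t)=e^{it^2\cot\theta/2}$. In [3], the filtered signal is $\xi_\theta^*(t)\sum_kc_k\xi_\theta(t_k)\psi(t-t_k)$. Multiplication by the chirp preserves norms and white circular Gaussian noise, so we remove it and put $b_k=c_k\xi_\theta(t_k)$. Taking the sampling period as the unit of time gives
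$$y(t)=\sum_{k=0}^{K-1}b_k\psi(t-t_k),\qquad \psi(t)=\sum_{m=0}^{M-1}p_m\operatorname{sinc}(t-m),\qquad b_k,p_m\in\mathbb C .$$
Equivalently,
$$y(t)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{i\omega t}d\omega,\qquad f=PW,\quad P=\sum_mp_me^{-im\omega},\quad W=\sum_kb_ke^{-it_k\omega}.$$
We center the window at the origin and write
$$\|y\|_N^2=\sum_{-N/2<n\le N/2}|y(n)|^2,\qquad \|y\|^2=\sum_{n\in\mathbb Z}|y(n)|^2=\frac1{2\pi}\int_{-\pi}^\pi|f|^2 .$$

**Definition 1** (Noise Amplification). A signal is *admissible* if all $|t_k|\le N/4$. Let $\kappa(K,M,N)$ be the supremum of $\|y\|^2/\|y\|_N^2$ over all $M$-tap kernels and all nonzero admissible signals with at most $K$ spikes.

This quantity governs every decoder. Suppose the samples carry an error $e$. Any admissible $\hat y$ that fits them at least as well as $y$ satisfies
$$\|\hat y-y\|^2\le4\kappa(2K,M,N)\|e\|_N^2 .$$
Conversely, zero data are explained by both $y$ and $-y$, with noise of norm $\|y\|_N$. So no decoder guarantees a factor below $\kappa(K,M,N)$ for all kernels.

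**Two Tools.** The first is Cartan's minimum modulus theorem [8, Ch. I, Thm. 11]. Suppose $G$ is holomorphic on $|z|\le2e\tau$, with $|G(0)|=1$ and $|G|\le e^{\Lambda}$. Then for $0<\varepsilon<1$,
$$\log|G|\ge-C\Lambda\log(2/\varepsilon)\quad\text{on $[0,\tau]$, outside a set of measure at most $\varepsilon\tau$.}\tag{1}$$

The second is a standard interpolation estimate. Put $\rho=60/61$.

**Lemma 1.** *Let $G$ be holomorphic on the closed unit disc. Let $z_1<\dots<z_q$ lie in $[-\frac56,\frac56]$, with gaps at least $1/(100q)$. Then on that interval,*
$$|G|\le 6\rho^q\max_{|\zeta|=1}|G(\zeta)|+C^q\max_j|G(z_j)| .$$

*Proof.* Let $\beta(z)=\prod_j(z-z_j)/(1-z_jz)$. The residue theorem gives
$$G(z)=\frac{\beta(z)}{2\pi i}\oint_{|\zeta|=1}\frac{G(\zeta)\,d\zeta}{\beta(\zeta)(\zeta-z)}+\sum_j\frac{\beta(z)\,G(z_j)}{\beta'(z_j)(z-z_j)} .$$
On the interval, $|\beta|\le\rho^q$ and $|\beta(z)/(z-z_j)|\le4$. Also
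$$|\beta'(z_j)|\ge\frac{(j-1)!\,(q-j)!}{(200q)^{q-1}}\ge(400e)^{-q}.\qquad∎$$

**Problem Statement.** Determine the order of growth of $\log\kappa$ in $K$, $M$ and $N$ jointly.

## III. Recovery Guarantees and Their Limits

**Theorem 2** (Worst-Case Amplification). *Let $K\ge2$, $M\ge1$ and $N\ge C_0(K+M)$, and put*
$$H=\frac{K^2+KM\log(N/K)}{N}.$$
*Then*
$$c\,e^{cH}\le\kappa(K,M,N)\le C\,e^{CH}.$$
*The lower bound holds with all spikes off the grid. If the weights $p_m$ must be real, it holds with $\log(N/\max(K,M))$ in place of $\log(N/K)$.*

### A. Proof of the Lower Bound

We construct spectra concentrated at the band edges $\pm\pi$, and cancel their low-order moments there. Their energy then lies outside the window.

Put $s=\pi-\omega\in[0,2\pi]$. Given a small $\delta>0$, we choose a spacing $\Delta$ and a *mask* $h$ of one of two types:

- **(I)** $\Delta=D-2\delta/\pi$ and $h=\dfrac{\sin(Ds/2)}{D\sin(s/2)}$, for an integer $D\ge1$.
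- **(II)** $\Delta=1$, and either $h=\cos(s/4)$ or $h=1-s/(2\pi)$.

**Lemma 2.** *There is an absolute constant $B$ with the following property. Let $q,d,r$ be positive integers with*
$$\frac1d\le\delta\le\frac1{(6B)^{2}},\qquad r\le qd,\qquad N\le\frac{q\Delta d^2\delta}{15B},\qquad r\log\frac1\delta\ge Bqd\delta .\tag{2}$$
*The last condition may be omitted in type I with $D=1$. Then there is a nonzero $X(\omega)=\sum_{|k|<3qd}x_ke^{-ik\Delta\omega}$ such that the signal with spectrum $f=h^rX$ satisfies*
$$\|y(\cdot-\tau)\|_N^2\le2e^{-q}\|y\|^2\qquad\text{for all }|\tau|\le N/2.$$

*Proof.* The constants $C$ in this proof do not depend on $B$.

*The mask.* Put $\varphi=\delta+\Delta s/2$. It ranges over $[\delta,D\pi-\delta]$ in type I and over $[\delta,\pi+\delta]$ in type II. Divide this range into cells, where cell $j$ is defined by $\xi:=|\varphi-j\pi|\le\pi/2$.

Call cell $0$, and also cell $D$ in type I, an *end cell*. In an end cell, $\xi\ge\delta$. Call the other cells *masked*, and put $j^*=\min(j,D-j)$ in type I and $j^*=1$ in type II. We have $|h|\le1$ and
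$$h\ge1-2(\varphi-\delta)\ \text{ in cell }0,\qquad |h|\le\frac{2(\xi+\delta)}{j^*}\ \text{ in a masked cell}.\tag{3}$$
In type II these are immediate. In type I, the first follows from $h\ge1-Ds/2$. The second follows from $|Ds/2-\varphi|\le\delta$, which gives $|\sin(Ds/2)|\le\xi+\delta$ and $D\sin(s/2)\ge j^*/2$.

*The polynomial factor.* With $T_d$ the Chebyshev polynomial, put
$$x=\sin^2\varphi-\sin^2\delta,\qquad u=d^2x,\qquad g=\frac{1-T_d(1-2x)}{2d^2x},\qquad X=g^{3q}Q(u).$$
Here $Q$ is any polynomial of degree at most $2q$ with $\int_0^1|Q|^2=1$. Since $X$ is a polynomial in $\cos2\varphi$ of degree less than $3qd$, it has the required form.

If $x=\sin^2\alpha$, then $g=(\sin d\alpha/(d\sin\alpha))^2$. If $x=-\sinh^2\alpha$, the same formula holds with $\sinh$, and $|\alpha|\le\delta$. Hence:

- $g\ge1/3$ for $0\le u\le1$;
- $g(1+|u|)\le2$ where $\xi\ge\delta$;
- $g(1+|u|)\le2e^{2d\delta}$ where $\xi<\delta$.

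Expanding $Q$ in Legendre polynomials gives $|Q(u)|\le C^q(1+|u|)^{2q}$. Therefore
$$|f|\le C^q|h|^r(1+|u|)^{-q},\tag{4}$$
with an extra factor $e^{6qd\delta}$ where $\xi<\delta$.

Let $w=1/(d^2\delta)$, so that $w\le\delta$. For $\xi\ge\delta$,
$$u=d^2\sin(\xi-\delta)\sin(\xi+\delta)\ge\frac{\xi-\delta}{3w}.\tag{5}$$

*Total energy.* In cell $0$, $u$ increases from $0$ to $1$ within $\varphi\le\delta+3w$, with derivative at most $8/w$. On that interval (3) gives $h^r\ge e^{-12wr}\ge e^{-12q}$. Thus
$$\int|f|^2d\varphi\ge C^{-q}w .$$

*Energy away from the edges.* Let $Z$ be the part of the end cells where $\xi\le\delta+Bw$. By (3)–(5), the points of all cells with $\xi>\delta+Bw$ contribute at most $C^qB^{1-2q}w$ to this integral. The sum over cells is bounded because $\sum (j^*)^{-2}\le C$.

The remaining points outside $Z$ lie in masked cells and have $\xi\le2B\delta$. There $|h|\le6B\delta/j^*\le\sqrt\delta/j^*$. Since $\delta=w(d\delta)^2\le we^{2qd\delta}$, they contribute at most
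$$C^qBw\,\delta^re^{14qd\delta}\le C^qBw\,e^{-(B-14)q}.$$
For large $B$, it follows that at most a fraction $e^{-2q}$ of the energy lies outside $Z$, whatever $Q$ is.

*Choice of $Q$.* In the variable $\omega$, the set $Z$ consists of at most two intervals of length $\epsilon=2Bw/\Delta$, each ending at a band edge. Choose $Q$ so that $f$ is orthogonal, on each interval, to all polynomials in $\omega$ of degree less than $q$. These are at most $2q$ linear conditions on $2q+1$ coefficients.

By (2), $N\epsilon\le q/e^2$. For $|t|\le N$, Taylor expansion of $e^{i\omega t}$ at the edges gives
$$\Big|\frac1{2\pi}\int_Zfe^{i\omega t}d\omega\Big|\le\frac{(N\epsilon)^q}{q!}\sqrt{\epsilon/\pi}\,\|y\|\le e^{-q}\sqrt{\epsilon/\pi}\,\|y\| .$$
Sum the squares over the $N$ samples, and use Bessel's inequality for the part of $f$ outside $Z$. This gives $\|y(\cdot-\tau)\|_N\le(1+\sqrt q)e^{-q}\|y\|$, and the claim follows. ∎

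Put $\lambda=\log(N/\max(K,M))$ and $\mu=\log_+(M/K)$. Then
$$H=H_1+H_2+H_3,\qquad H_1=\frac{K^2}N,\quad H_2=\frac{\lambda KM}N,\quad H_3=\frac{\mu KM}N .$$
We give one example for each term, with $q=\lfloor c_1H_j\rfloor$. The constant $c_1$ is small in terms of $B$, and $C_0$ is chosen afterwards. If $q=0$, the bound $\kappa\ge1$ suffices. In each example, the delay $\tau$ moves the taps to $0,\dots,M-1$ and includes a small generic shift that puts the spikes off the grid.

◆ **Example 1: Sinc Kernel.** Use type I with
$$D=r=1,\qquad \delta=(6B)^{-2},\qquad d=\lfloor K/(6q)\rfloor.$$
Then $d\ge K/(12q)\ge1/(12c_1)$ and $qd^2\ge N/(144c_1)$, so the required conditions in (2) hold. Here $P=1$ and $W=X$, with fewer than $K$ spikes, all within $K/2$ of the origin. This reproduces the exponent of [5].

◆ **Example 2: Real Kernel and a Widely Spaced Train.** Use type I with
$$r=q,\qquad D=\lfloor M/q\rfloor,\qquad d=\lfloor K/(6q)\rfloor,\qquad \delta=\frac{\log d}{2Bd}.$$
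Since $q\le c_1\lambda e^{-\lambda}\min(K,M)$, both $d$ and $D$ exceed $e^{\lambda/2}$. Thus $d\delta\ge1$, $\delta$ is small, and $\log(1/\delta)\ge\frac12\log d=Bd\delta$. Moreover,
$$q\Delta d^2\delta\ge q\cdot\frac M{4q}\cdot\frac K{12q}\cdot\frac\lambda{4B}\ge\frac N{192Bc_1}.$$
So (2) holds.

Up to a delay and a constant, $h^q$ is the response of the real filter $\big(\sum_{m<D}(-1)^me^{-im\omega}\big)^q$, which has at most $M$ taps. The factor $X$ gives fewer than $K$ spikes, with spacing $\Delta\ge cN/(K\lambda)$. They lie within $3qdD\le N/(c_1\lambda)\le N/8$ of the origin.

The mechanism is that the two outermost spectral lines of the train fall just outside the band, while the zeros of the kernel suppress all the others.

◆ **Example 3: Complex Kernel.** Here the kernel and the spikes exchange roles. We may assume that $M/K$ exceeds a large constant, since otherwise $H_3\le CH_1$. Use type II with
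$$h=\cos(s/4),\qquad r=K-1,\qquad d=\lfloor M/(6q)\rfloor,\qquad\delta=\frac{\mu K}{BM}.$$
Then $\delta$ is small, $qd\ge M/12\ge r$, and
$$d\delta\ge\frac N{12Bc_1M}\ge1,\qquad qd^2\delta\ge\frac N{144Bc_1},\qquad r\log\frac1\delta\ge\frac{(K-1)\mu}2\ge\frac{K\mu}6\ge Bqd\delta .$$
So (2) holds. Now $X$ is a kernel with fewer than $M$ taps, and $h^{K-1}$ is the spectrum of $K$ spikes with spacing $1/2$.

Together the examples give $\kappa\ge ce^{c\max_jH_j}\ge ce^{cH/3}$. The first two use real weights, which gives the last statement of the theorem. ∎

### B. Proof of the Upper Bound

We first bound the spikes using frequencies near the maximum of the kernel response. We then transfer this bound to the band edges, and finally interpolate from the window to the tails. The constants $C$ below do not depend on $C_0$, once it is large.

Normalize so that $\int_{-\pi}^\pi|f|^2=1$ and $\max_{\mathbb R}|P|=|P(\omega_0)|=1$. Replacing $y$ by $\bar y$ if necessary, assume $\omega_0\in[-\pi,0]$. Put
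$$\lambda'=\log\frac N{K+M},\qquad a=A(K+M\lambda')+\frac NK,\qquad L=\frac{Ka}N,\qquad\bar H=1+H,$$
where $A\ge4$ is an absolute constant fixed in Step 2. For large $C_0$,
$$a\le N,\qquad 1\le L\le C\bar H,\qquad L+2M\le a,\qquad \bar H\le3N/C_0 .$$

**Step 1: A weighted norm of the spikes.** Exponential weights and Blaschke products are classical tools for exponential sums; see [6], [9]. Define
$$V(s)=W(\omega_0+s)e^{-as},\qquad R(z)=\sum_k\frac{b_ke^{-i\omega_0t_k}}{z-t_k},\qquad U(z)=R(z)\prod_k\frac{z-t_k}{z-t_k-2ia},$$
and let $\|V\|$ be the norm in $L^2(0,\infty)$. For $\operatorname{Im}z>0$,
$$iR(z)=\int_0^\infty W(\omega_0+s)e^{isz}ds.$$
The function $U$ is holomorphic in $\operatorname{Im}z<2a$, vanishes at infinity, and has the same modulus as $R$ on $\operatorname{Im}z=a$. So it belongs to the Hardy space of the half-plane below that line, and
$$\int|U(x+i\eta)|^2dx\le2\pi\|V\|^2\quad(\eta\le a),\qquad |R|=|U|\,\Pi,\quad\Pi(z)=\prod_k\Big|1-\frac{2ia}{z-t_k}\Big| .\tag{6}$$

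On $\operatorname{Im}z=a/2$ we have $\Pi\le3^K$. Plancherel's theorem then gives $\int_0^\infty|V|^2e^{as}ds\le9^K\|V\|^2$. With $\ell=4K/a\le1$, it follows that
$$\int_\ell^\infty|V|^2\le\tfrac14\|V\|^2.\tag{7}$$

On the square with vertices $2N(\pm1\pm i)$ we have $\Pi\le e^{2L}$. Pointwise Hardy space bounds, for $R$ above the line $\operatorname{Im}z=a$ and for $U$ below it, give
$$|R(z)|\le e^{2L}\|V\|\,|\operatorname{Im}z-a|^{-1/2}$$
on the square. Insert this into $W(\omega_0+\zeta)=\frac1{2\pi i}\oint R(z)e^{-i\zeta z}dz$. Putting $\gamma=L/N\le\ell$, we obtain
$$|V(s+\zeta)|\le\sqrt N\,e^{CL}\|V\|\qquad(s\ge0,\ |\zeta|\le2\gamma).\tag{8}$$
The argument proves this for $s=0$. It holds for $s>0$ because $V(s+\cdot)$ has the same form and no larger norm.

**Step 2: Removing the kernel.** We show that $\|V\|\le e^{CL}$. Let
$$E=\{s\in[0,2\ell]:|P(\omega_0+s)|<e^{-as}\}.$$
Since $|P(\omega)|\le e^{M|\operatorname{Im}\omega|}$, we may apply (1) to $P(\omega_0+\cdot)$ with
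$$\tau=2^{1-j}\ell\quad(j\ge0),\qquad \varepsilon=\frac{\gamma}{8\ell}=\frac{a^2}{32N^2}.$$
Here $\log(2/\varepsilon)\le C\lambda'$. So on $[\tau/2,\tau]$ we have $\log|P(\omega_0+s)|\ge-CM\lambda's$, outside a set of measure at most $\varepsilon\tau$. Choose $A$ larger than this last $C$. Summing over $j$ gives $|E|\le\gamma/2$.

On $[0,2\ell]\setminus E$ we have $|V(s)|\le|f(\omega_0+s)|$, and $\omega_0+s$ lies in the band. Fix $s\in[0,\ell]$. By Chebyshev's inequality, $[s,s+\gamma]$ contains a set of measure at least $\gamma/4$ on which $|V|\le2/\sqrt\gamma\le2\sqrt N$. For any $q$, this set contains $q$ points with gaps at least $\gamma/(8q)$.

Lemma 1 for $G(z)=V(s+2\gamma z)$, together with (8), gives
$$|V(s)|\le\sqrt N\big(\rho^qe^{CL}\|V\|+C^q\big).$$
Use this on $E\cap[0,\ell]$, noting that $N|E|\le L$. With (7),
$$\|V\|^2\le\tfrac14\|V\|^2+1+L\big(\rho^{2q}e^{CL}\|V\|^2+C^{q}\big).$$
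Taking $q$ to be a large constant multiple of $L$ yields $\|V\|\le e^{CL}$.

**Step 3: Transfer to the band edges.** For real $\omega$, define
$$F_\omega(z)=\sum_{k,m}\frac{b_kp_me^{-i\omega(t_k+m)}}{z-t_k-m}.$$
Its poles are real and lie in $|z|\le0.26N$. Differentiation in $\omega$ shows that
$$e^{i\beta z}F_\beta(z)-e^{i\alpha z}F_\alpha(z)=i\int_\alpha^\beta f(\omega)e^{i\omega z}d\omega.\tag{9}$$
We claim that
$$|F_{\pm\pi}(z)|\le e^{C\bar H}/\sqrt N\qquad\text{for }|z|=N/3.\tag{10}$$

Let $z=x+i\eta$ with $0<|\eta|\le L$, and let $S=\bigcup_k[t_k-4M,t_k+4M]$. We have
$$F_{\omega_0}(z)=\sum_mp_me^{-i\omega_0m}R(z-m).$$
For $x\in S$, the bound $|p_m|\le1$ shows that $|F_{\omega_0}(z)|$ is at most $M$ times the average of $|R(z-m)|$ over $m$.

For $x\notin S$ we can avoid the factor $M$. Write
$$F_{\omega_0}(z)=\frac1{2\pi i}\oint_{|\zeta|=2M}\Psi(\zeta)R(z-\zeta)\,d\zeta,\qquad\Psi(\zeta)=\sum_m\frac{p_me^{-i\omega_0m}}{\zeta-m}=\sum_{j\ge0}\frac{i^jP^{(j)}(\omega_0)}{\zeta^{j+1}}.$$
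Bernstein's inequality gives $|P^{(j)}|\le M^j$ on the real line, so $|\Psi|\le1/M$ on the circle. Thus $|F_{\omega_0}(z)|$ is at most twice the average of $|R(z-\zeta)|$ over the circle.

At all points used in these two averages, $\Pi\le e^{\Phi(x)}$, where $\Phi(x)=\sum_k\phi(x-t_k)$ and
$$\phi(x)=\begin{cases}\log(1+2a/|\eta|),&|x|\le4M,\\ \tfrac12\log(1+32a^2/x^2),&|x|>4M.\end{cases}$$
The second case follows from $|1-2ia/w|^2=1+4a(a-\operatorname{Im}w)/|w|^2$ and $L+2M\le a$.

By (6) and Step 2, the corresponding averages of $|U|$ have $L^2(dx)$ norm at most $e^{CL}$. Apply (9) with $\alpha=\omega_0$ and $\beta=\pm\pi$, and bound its right side by Plancherel's theorem. We obtain
$$|F_{\pm\pi}(x+i\eta)|\le e^{CL+\Phi(x)}M^{\mathbf 1_S(x)}g_\eta(x),\qquad\int g_\eta^2\,dx\le1.\tag{11}$$

Now put
$$v=\log_+\big(\sqrt N|F_{\pm\pi}|\big),\qquad d\nu=\frac{N\,dx}{\pi(x^2+N^2)},\qquad I(\eta)=\int v(x+i\eta)\,d\nu(x).$$
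The factors in (11) contribute to $I(\eta)$ as follows.

- First, $\int\log_+(\sqrt Ng_\eta)\,d\nu\le\int Ng_\eta^2\,d\nu\le1$.
- Next, since $a/L=N/K$,
$$\int\Phi\,d\nu\le\frac{CK}N\Big(a+M\log\Big(1+\frac{2a}{|\eta|}\Big)\Big)\le C\bar H\Big(1+\log\frac L{|\eta|}\Big).$$
- Finally, $\nu(S)\log M\le\min(1,3KM/N)\log M\le6H$. If $N/K\ge\sqrt M$, this follows from $\log M\le2\log(N/K)$. Otherwise $H\ge KM/N>\sqrt M>\log M$.

Hence $I(\eta)\le C\bar H(1+\log(L/|\eta|))$ for $0<|\eta|\le L$.

In each half-plane $\pm\operatorname{Im}z\ge L$, the function $v$ is bounded and subharmonic, so it is majorized by its Poisson integral. The semigroup property of Poisson kernels gives $I(\pm\eta)\le2I(\pm L)$ for $L\le\eta\le N$. Therefore
$$\iint_{[-N,N]^2}v\le CN\int_{-N}^NI(\eta)\,d\eta\le C\bar HN^2.$$
A disc of radius $N/20$ centered on $|z|=N/3$ contains no pole. The sub-mean value inequality on such discs proves (10).

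**Step 4: From the window to the tails.** Let $F=(F_\pi-F_{-\pi})/(2\pi)$. By (9), $|y(n)|=|F(n)|$ at all integers with $|n|\ge N/3$. As in [5], we pass to the reciprocal of the sample index. The function
$$G(z)=\frac{\zeta F(\zeta)}{\sqrt N},\qquad\zeta=\frac N{3z},$$
is holomorphic on the closed unit disc. By (10) it is bounded there by $e^{C\bar H}$.

At least $N/20$ integers in $[0.4N,0.5N]$ satisfy $|y(n)|\le5\|y\|_N/\sqrt N$. For $q\le N/20$, choose $q$ of them with gaps at least $N/(40q)$. Their images lie in $[\frac23,\frac56]$, with gaps at least $1/(30q)$, and $|G|\le3\|y\|_N$ at these points. Lemma 1 gives
$$|y(n)|\le\frac{\sqrt N}{|n|}\big(\rho^qe^{C\bar H}+C^q\|y\|_N\big)\qquad(|n|\ge N/2).$$
Squaring and summing,
$$\frac1{2\pi}=\|y\|^2\le\rho^{2q}e^{C\bar H}+C^{q}\|y\|_N^2 .$$
Take $q$ to be a large constant multiple of $\bar H$, which is allowed because $\bar H\le3N/C_0$. The first term on the right is then at most $1/(4\pi)$. Hence $\|y\|^2\le e^{C\bar H}\|y\|_N^2$. ∎

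**Consequences for the Sampling Criterion.** The following hold in the range of Theorem 2, for every $\theta\notin\pi\mathbb Z$, including the Fourier case $\theta=\pi/2$.

- At $N=2KM$, with $K,M\ge C_0$, we have $H=\frac K{2M}+\frac12\log2M$. For $M\ge K$, the count in Theorem 1 therefore gives amplification polynomial in $M$.
- If $KM/N\to\infty$, then $H/\log 2M\to\infty$. So the count cannot be lowered by more than a constant factor while keeping the amplification polynomial in $M$.
- The amplification is bounded exactly when $N=\Omega(K^2+KM\log2M)$.

Since $\kappa(2K,M,N)$ is finite for $N\ge C_0(2K+M)$, that many noiseless samples determine an admissible signal. The product $KM$ is thus the price of stability.

## IV. Cramér–Rao Bounds for Sparse Sampling

Add independent $\mathsf{CN}(0,\sigma^2)$ noise to the samples. Use the real parameters $\boldsymbol\Theta=(t_k,\operatorname{Re}c_k,\operatorname{Im}c_k)_k$, with distinct admissible $t_k$ and nonzero $c_k$. The Fisher information matrix of the window satisfies
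$$\mathbf v^\top\mathbf J_N\mathbf v=\frac2{\sigma^2}\|\dot y_{\mathbf v}\|_N^2,$$
where $\dot y_{\mathbf v}$ is the derivative of $y$ in the direction $\mathbf v$. Let $\mathbf J_\infty$ be the corresponding matrix for all samples. It is positive definite for $\psi\ne0$.

The largest factor by which the window raises the CRB of a scalar function of $\boldsymbol\Theta$ is
$$\Gamma=\sup_{\mathbf g\ne0}\frac{\mathbf g^\top\mathbf J_N^{-1}\mathbf g}{\mathbf g^\top\mathbf J_\infty^{-1}\mathbf g}=\sup_{\mathbf v\ne0}\frac{\|\dot y_{\mathbf v}\|^2}{\|\dot y_{\mathbf v}\|_N^2}.$$

**Theorem 3** (Finite-Window Penalty). *Let $K\ge2$ and $N\ge C_0(2K+M)$. The supremum of $\Gamma$ over complex $M$-tap kernels and admissible parameters lies between $ce^{cH}$ and $Ce^{CH}$.*

*Proof.* Varying only the amplitudes produces every signal with the given spike locations. So $\sup\Gamma\ge\kappa(K,M,N)$. Every $\dot y_{\mathbf v}$ is an $\ell^2$ limit of admissible signals with $2K$ spikes, by one-sided difference quotients. So $\Gamma\le\kappa(2K,M,N)$. Doubling $K$ multiplies $H$ by at most $4$, and Theorem 2 applies. ∎

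Biased estimators do not escape the lower bound. For an example $y$ from Section III-A, the family $\{\alpha y:\alpha\in\mathbb C\}$ is a Gaussian location model. Its minimax squared error for the filtered signal is $\sigma^2\|y\|^2/\|y\|_N^2$, compared with $\sigma^2$ when all samples are observed.

**Analytical Bounds: Single Spike Case.** Let $K=1$, and write $\psi_0=\psi(\cdot-t_0)$. Eliminating the unknown complex amplitude, which also absorbs the derivative of the chirp, gives
$$\mathrm{CRB}_N(t_0)=\frac{\sigma^2}{2|c_0|^2\min_{\alpha\in\mathbb C}\|\psi_0'-\alpha\psi_0\|_N^2}.$$
For $\psi=\operatorname{sinc}$ and $N=\infty$, this is the delay bound of [3], up to a factor $2$ due to the real parametrization.

**Theorem 4** (Delay of One Spike). *For $N\ge C_0(M+2)$,*
$$c\,M^{cM/N}\le\sup\frac{\mathrm{CRB}_N(t_0)}{\mathrm{CRB}_\infty(t_0)}\le C\,M^{CM/N},$$
*where the supremum is over complex $M$-tap kernels and $|t_0|\le N/4$.*

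*Proof.* For $K=2$ we have $H=2M\log M/N+O(1)$. The upper bound follows from $\Gamma\le\kappa(2,M,N)$.

For the lower bound, use the parameters of Example 3 with $K=2$, but take the mask $h=1-s/(2\pi)=(\omega+\pi)/(2\pi)$. This gives a kernel and a signal $y=\psi_0'+i\pi\psi_0$ with
$$\|y\|_N^2\le2e^{-q}\|y\|^2,\qquad q=\lfloor c_1H_3\rfloor.$$
The ratio of the two bounds is always at least $1$, so we may assume that $M$ and $q$ are large.

Bounding each sinc separately gives
$$\|\psi_0\|^2-\|\psi_0\|_N^2\le\frac CN\Big(\sum_m|p_m|\Big)^2\le\frac{CM}N\|\psi_0\|^2.$$
Hence $\|\psi_0\|_N\ge\frac12\|\psi_0\|$. Write $y=y_\perp+\beta\psi_0$ with $y_\perp$ orthogonal to $\psi_0$ in $\ell^2(\mathbb Z)$. Then
$$\tfrac14\|y\|\ge\|y\|_N\ge\tfrac12\|\beta\psi_0\|-\|y_\perp\|\ge\tfrac12\|y\|-\tfrac32\|y_\perp\|,$$
so $\|y_\perp\|\ge\|y\|/6$. The ratio of the two bounds is therefore at least $\|y_\perp\|^2/\|y\|_N^2\ge e^q/72$. ∎

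## V. Conclusion

For central spikes and complex $M$-tap kernels, the exponent of the worst-case noise amplification has order $(K^2+KM\log(N/K))/N$. When $M\ge K$, the count $2KM$ of [3] has the smallest order that gives polynomial stability. Coming within a constant of the infinite-sample CRB then costs a further factor of order $\log M$.

We have not optimized the constants. For real weights, our two bounds have the same order in the exponent when $M\le K$, or when $N\ge M^{1+\epsilon}$ for a fixed $\epsilon>0$. In the remaining range they differ by a logarithm in the exponent, and we leave that gap open.
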